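# Minimax rates of nonparametric regression utilizing heterogeneous external data with fewer covariates

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A regression study is often supplemented by a larger external dataset that comes from another population and records fewer covariates. We determine the minimax integrated squared error in this situation, up to logarithmic factors, for every Hölder smoothness $s$. The response is bounded. The covariates have intrinsic dimension at most $d\ge2$ above a resolution $\sigma$ that does not exceed the optimal internal bandwidth $b_n$. The external study records $q$ coordinates in a uniformly random orientation. The populations differ by an unknown exponential tilt and a covariate shift with one-sided overlap. When the total sample size $N$ and $\sigma$ are powers of the internal size $n$, the external data improve the exponent of convergence if and only if $q>d$, $N/n$ grows polynomially, and $\sigma+N^{-1/d}$ is polynomially smaller than $b_n^{\max(s,1)}$. For identical populations, the last requirement is only that $\sigma$ be polynomially smaller than $b_n$. Thus heterogeneity can remove the whole gain in exponent when $s>1$. The rate under heterogeneity is attained by a two-step estimator that needs only an upper bound on $s$.

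**KEYWORDS** Data integration; exponential tilting; heterogeneous populations; intrinsic dimension; minimax rate; unmeasured covariates

## 1. Introduction

A study that measures a response $Y$ and a $p$-dimensional covariate $U$ on $n$ subjects can often draw on a larger dataset collected for another purpose. We call the two datasets internal ($D=1$) and external ($D=0$), and write $N$ for their total size. The goal is to estimate
$$\mu_1(u)=E(Y\mid U=u,D=1).\tag{1}$$
Two things usually stand in the way. The external subjects come from a different population, and only a $q$-dimensional part $X$ of $U$ is recorded for them.

Following Chatterjee et al. (2016), Dai and Shao (2024a) use the external regression of $Y$ on $X$ as a constraint in kernel regression. Dai and Shao (2024b) extend the method to heterogeneous populations, including populations related by an exponential tilt. Their constrained estimator converges at the internal rate, and its limit distribution does not involve the external sample size. They observe in their Section 5.2 that neither this theory nor their simulations show a clear benefit from enlarging the external dataset. Three questions remain. When can such a dataset improve the rate of convergence? By how much? What does heterogeneity cost?

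In Section 2 we set up a model in which these questions can be answered. The response is bounded, and the populations differ by a tilt and a covariate shift that may depend on the unmeasured covariates. The covariates have intrinsic dimension at most $d$ at scales above a small resolution $\sigma$, and the recorded coordinates are in a uniformly random orientation. No density, manifold structure or knowledge of the support is assumed. In Section 3 we construct an estimator.

In Section 4 we obtain the minimax rate in this model, up to logarithmic factors, as a function of $n$, $N$, $q$, $d$, $\sigma$ and the smoothness $s$. If $q\le d$, no amount of external data improves on the internal rate. If $q>d$, the rate in general depends on both sample sizes, and for $s>1$ a polynomially larger external dataset can still give no improvement. We also determine when the exponent can be improved for identical populations. For $s>1$, that condition is strictly weaker.

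The closest earlier results are of two kinds. The first is geometric. A generic projection is injective on a set of box dimension $d$ when $q>2d$ (Sauer et al., 1991). It is almost surely injective when $q>d$ (Alberti et al., 2019; Barański et al., 2020), with a pointwise Hölder inverse (Barański et al., 2023). The exponent $q-d$ for near-collisions goes back to Schroer et al. (1998), and our Lemma A.1 is a moment version of the covering argument in this literature. These results concern an inverse defined by the true support, which here is seen in full coordinates only through $n$ points.

The second kind is statistical. Adaptation to intrinsic dimension is well understood when all covariates are observed (Bickel & Li, 2007; Kpotufe, 2011), also under covariate shift near a manifold (Wang et al., 2025). With incomplete datasets, Berrett (2024) obtains efficiency bounds for linear functionals, and Risebrow and Berrett (2026) study linear regression. Kwon and Ham (2026) bound the risk of transferring a fixed predictor between feature sets using unlabelled pairs. A rate involving a product of sample sizes, like one of ours, was found by Gao and Han (2020) for treatment effects. To our knowledge, the minimax rate for the present two-sample problem was not known.

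Examples are given in Section 5 and limitations in Section 6. The proofs are in the Appendix.

## 2. Heterogeneous datasets with unmeasured covariates

The internal data $(Y_i,U_i)$, $i=1,\dots,n$, are independent and identically distributed (iid) from a population $\mathcal P_1$. Independently, $(Y_i,U_i)$, $i=n+1,\dots,N$, are iid from $\mathcal P_0$, but only $(Y_i,X_i)$ is recorded. Throughout, $n\ge2$, $N\ge2n$, $1\le q<p$, and $p$ is fixed.

### 2.1. Heterogeneous populations

Let $Q_1$ and $Q_0$ be the distributions of $U$ in the two populations, and let $\mathscr U$ be the support of $Q_0$. Dai and Shao (2024b) model the odds of $D=0$ given $(U,Y)$ as $\exp\{\alpha(U)+\gamma Y\}$, with $\alpha$ unspecified. Accordingly, we assume that there are distributions $F(\cdot\mid u)$, $u\in\mathscr U$, with means $\mu_1(u)$, such that the internal and external conditional distributions of $Y$ are, respectively,
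$$F(dy\mid u)\qquad\text{and}\qquad \frac{e^{\gamma y}F(dy\mid u)}{\int e^{\gamma y'}F(dy'\mid u)}.\tag{2}$$
The parameter $\gamma$ is unknown. The covariate distributions are related only by $Q_1\le KQ_0$ for a constant $K$. Thus the external population represents every kind of internal subject and may contain other kinds as well.

### 2.2. Intrinsic dimension

Write $|\cdot|$ for the Euclidean norm and $B(u,\rho)$ for a closed ball. We say that $\mathscr U$ has *dimension at most $d$ above resolution $\sigma$* if, for all $u\in\mathbb R^p$ and all $r>0$ and $\rho$ with $\sigma\le r\le\rho\le1$,
$$\mathscr U\cap B(u,\rho)\text{ can be covered by }K(\rho/r)^d\log(e/r)\text{ balls of radius }r.\tag{3}$$
For suitable $K$, this holds for compact Lipschitz manifolds of dimension $d$, their finite unions, and subsets of their $\sigma$-neighbourhoods. The logarithm admits random point clouds. With $d=p$, the condition places no restriction on a bounded support.

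### 2.3. The recorded covariates and the risk

Let $X=AU$, where $A$ is a known $q\times p$ matrix with orthonormal rows. In rotated coordinates, $X$ is a sub-vector of $U$. Some assumption on orientation is needed, since the recorded coordinates could otherwise be constant on $\mathscr U$.

We take $A$ to be uniformly distributed on such matrices, independently of the subjects. The populations do not depend on $A$. The risk of an estimator is
$$R(\widehat\mu)=E\int\{\widehat\mu(u)-\mu_1(u)\}^2Q_1(du),$$
where the expectation includes $A$. By Markov's inequality, the risk given $A$ is at most $R(\widehat\mu)/\epsilon$ for all but a fraction $\epsilon$ of orientations.

## 3. Two-step regression with unmeasured covariates

As in constrained kernel regression, we first modify the internal responses using an external kernel estimator and then smooth over $U$. Here the responses are replaced altogether, and the external estimator is undersmoothed. Let $n_1=\lfloor n/2\rfloor$ and $L=\log(eN)$.

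### 3.1. Kernel regression with the external data

Given a trial value $t$ of $\gamma$, keep each external subject independently with probability $\exp(-tY_i-|t|)$. This is a probability because we assume $|Y|\le1$. When $t=\gamma$, the kept responses have conditional distribution $F$.

For an integer $k\ge1$, let $\widehat h_k(x)$ be the average of the kept responses with $|X_i-x|\le r$. Here $r$ is the smallest of $1/N,2/N,4/N,\dots$ for which there are at least $k$ such responses. Set $\widehat h_k=0$ if fewer than $k$ subjects are kept.

### 3.2. Polynomial weights for an arbitrary design

The second step needs weights that reproduce polynomials and remain bounded for every design. Fix an upper bound $\bar s$ for the smoothness, and let $\phi(u)\in\mathbb R^m$ list the monomials of degree less than $\bar s$. To estimate $\mu_1(u)$, put $U_0=u$ and $X_0=Au$. Partition $\mathbb R^p$ into cubes of side $b$.

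Within each cube, divide the points among $U_0,\dots,U_{n_1}$ into layers as follows. From the remaining points, choose a subset whose vectors $\phi(U_j)$ form a basis of the span of all remaining vectors and have maximal volume among such bases. Remove this layer and repeat. Break ties using iid uniform marks attached to the points. Let $\ell_i$ be the number of the layer containing $U_i$.

By Cramer's rule, $\phi(U_i)$ is a combination of the vectors in any one of the layers $1,\dots,\ell_i$, with coefficients in $[-1,1]$. This is the barycentric spanner property (Awerbuch & Kleinberg, 2008). Averaging the $\ell_i$ representations gives $\phi(U_i)=\sum_jw_{ij}\phi(U_j)$, where $w_{ij}=0$ unless $U_j$ is in the same cube and $\ell_j\le\ell_i$. A layer has at most $m$ points, so
$$|w_{ij}|\le1/\ell_i,\qquad\sum_j|w_{ij}|\le m,\qquad\sum_i|w_{ij}|\le m\sum_{\ell\le N}\ell^{-1}\le mL.\tag{4}$$
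The weights do not depend on $A$.

### 3.3. Combining the datasets

For an accuracy level $\delta$ and a trial value $\nu$ of $1/s$, use the bandwidth $b=\delta^\nu$ and define
$$\widehat\mu^{(\delta)}(u)=\begin{cases}\sum_{j=1}^{n_1}w_{0j}Y_j,&\ell_0\delta^2\ge1,\\[3pt]\sum_{j=0}^{n_1}w_{0j}\widehat h_k(X_j),\quad k=\lceil1/(\ell_0\delta^2)\rceil,&\ell_0\delta^2<1.\end{cases}\tag{5}$$

Subjects that are close in $X$ may be far apart in $U$. We limit the resulting error by a sequential rule in the spirit of Goldenshluger and Nemirovski (1997). Start from the value $0$. For $\delta=2^{-j}$, $j=1,\dots,\lfloor\log_2N\rfloor$, move the current value as close as possible to $\widehat\mu^{(\delta)}(u)$ by a step of length at most $3L^2\delta$. Truncate the final value to $[-1,1]$.

This gives one function of $u$ for each pair $(t,\nu)$ of multiples of $1/N$ with $|t|\le N$ and $0\le\nu\le N$. Our estimator $\widehat\mu_1$ is the one with the smallest squared prediction error on the internal subjects $n_1+1,\dots,n$.

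## 4. Minimax rates

Let $\beta=\min(s,1)$, $b_n=n^{-1/(2s+d)}$ and $\delta_n=b_n^s$. Then $\delta_n^2$ is the usual rate for the internal data alone. Define
$$r(\delta)=\{N\delta^2(1+n\delta^{d/s})\}^{-1/d},\qquad G=\sup_{0<\delta\le\delta_n}\delta^2\min\left\{1,\frac{\sigma+r(\delta)}{\delta^{1/\beta}}\right\}^{(q-d)_+},$$
and
$$\Psi=n^{-1}+N^{-2s/(2s+d)}+G.\tag{6}$$

The first result bounds the risk of the estimator in Section 3.

**Theorem 4.1.** *Let $0<s\le\bar s$, let $d$ be an integer with $2\le d\le p$, and let $0\le\sigma\le b_n$. Let $A$ be as in Section 2.3, and assume the following conditions.*

*(C1) $|Y|\le1$ and $|U|\le1$ in both populations. The function $\mu_1$ extends to the unit ball with partial derivatives of orders less than $s$ bounded by $K$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $K$.*

*(C2) Model (2) holds with $|\gamma|\le K$, and $Q_1\le KQ_0$.*

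*(C3) The support $\mathscr U$ satisfies (3).*

*Then $R(\widehat\mu_1)\le CL^C\Psi$, where $C$ depends only on $p,s,\bar s$ and $K$.*

The estimator does not use $s,d,\sigma,K,\gamma$ or the support. The next result shows that only the logarithmic factor can be improved.

**Theorem 4.2.** *Let $s,d,\sigma$ and $A$ be as in Theorem 4.1. There are $K_0$ and $c>0$, depending only on $p$ and $s$, such that for $K\ge K_0$,*
$$\inf_{\widehat\mu}\ \sup R(\widehat\mu)\ge c\Psi,$$
*where the supremum is over all pairs of populations satisfying (C1)–(C3).*

The first term in (6) is the cost of not knowing $\gamma$. The second is the rate for $N$ complete observations. The term $G$ is the cost of the unmeasured covariates.

To interpret $G$, suppose that we aim at an error $\delta$. We may smooth over a distance $\delta^{1/s}$, within which there are about $1+n\delta^{d/s}$ fully measured points, counting $u$ itself. We need $\delta^{-2}$ external responses, and $r(\delta)$ is the matching radius around these points that supplies them. A match is harmful if its distance in $U$ exceeds $\delta^{1/\beta}$. The second factor in $G$ is the order of the probability that this happens.

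Now let $N\asymp n^a$ and $\sigma=n^{-\omega}$, where $a\ge1$ and $1/(2s+d)\le\omega\le\infty$. We say that the external data *improve the rate* over a class of populations if its minimax risk is $O(\delta_n^2n^{-c})$ for some $c>0$.

**Corollary 4.1.** *Over the class in Theorem 4.2, the external data improve the rate if and only if*
$$q>d,\qquad a>1,\qquad\min\left(\omega,\frac ad\right)>\frac{\max(s,1)}{2s+d}.\tag{7}$$
*If (7) fails, the minimax risk is at least a constant multiple of $\delta_n^2$.*

The last result identifies the part of (7) that is due to heterogeneity.

**Theorem 4.3.** *Over the subclass in which $\mathcal P_0=\mathcal P_1$, the external data improve the rate if and only if*
$$q>d,\qquad a>1,\qquad\omega>\frac1{2s+d}.\tag{8}$$

For $s\le1$, conditions (7) and (8) coincide. For $s>1$ they differ. With identical populations, matching errors average out, so it is enough to locate an external subject to within less than the bandwidth $b_n$. With heterogeneous populations, matching errors can be systematic, and the subject must be located to within less than $b_n^s$.

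## 5. Examples

Let $\sigma=0$ and $q\ge d+2$. The function $\delta^2\{r(\delta)/\delta^{1/\beta}\}^{q-d}$ is decreasing. Hence the supremum in $G$ is attained where $r(\delta)=\delta^{1/\beta}$, or at $\delta_n$ if that is smaller. For $s\le1$, the term $G$ is absorbed by the second term of (6). For $s>1$,
$$G\asymp\min\left\{n^{-2s/(2s+d)},\ (nN)^{-2s/(2s+d+sd)},\ N^{-2/(2+d)}\right\}.$$
There is no improvement until $N$ exceeds $n^{sd/(2s+d)}$. In the middle regime, the error is governed by the number $nN$ of internal–external pairs.

Table 1 evaluates (6) for $s=2$, the smoothness associated with second-order kernels, and $d=8$.

**Table 1.** The exponent $x$ in $\Psi\asymp n^{-x}$ for $s=2$, $d=8$, $\sigma=0$ and $N\asymp n^a$.

| | $a=1$ | $a=4/3$ | $a=2$ | $a=3$ | $a=5$ |
|---|---|---|---|---|---|
| $q\le8$ | 1/3 | 1/3 | 1/3 | 1/3 | 1/3 |
| $q=9$ | 1/3 | 1/3 | 5/12 | 13/24 | 19/24 |
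| $10\le q<p$ | 1/3 | 1/3 | 3/7 | 3/5 | 1 |
| First two terms of (6) only | 1/3 | 4/9 | 2/3 | 1 | 1 |

For $q\ge9$ and $1<a\le4/3$, the external data improve the rate for identical populations but not for heterogeneous ones.

## 6. Discussion

Covariates with a fixed density on $\mathbb R^p$ correspond to $d=p>q$. Over that class, (6) is the internal rate for every $N$. This is consistent with the observation of Dai and Shao (2024b) recalled in the Introduction. It does not exclude gains in constants or under further assumptions.

The upper bound uses the distribution of $A$ only through Lemma A.1. That lemma is immediate for the fixed matrix $A=(I_q,0)$ if the unmeasured covariates are within $K\sigma$ of a $K$-Lipschitz function of $X$. Theorem 4.1 therefore covers this case too.

For $q>d$, the lower bound uses external subjects unlike any internal ones. Replacing $Q_1$ by $(1-\epsilon)Q_1+\epsilon Q_0$ and letting $\epsilon\to0$ shows that the bound persists if $\alpha$ must be finite. We have not determined the rate when $dQ_0/dQ_1$ is also bounded above. For identical populations, Theorem 4.3 gives the boundary of improvement but not the rate beyond it. The estimator is designed to attain the rate, and we have not studied its numerical performance.

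## Appendix

The constants $C,c>0$ may change between occurrences. We write $x\lesssim y$ for $x\le CL^Cy$, and put $\sigma_N=\max(\sigma,1/N)$. Let $U_0\sim Q_1$ be independent of everything else, so that $R(\widehat\mu)=E\{\widehat\mu(U_0)-\mu_1(U_0)\}^2$.

For $\sigma_N\le r\le1$, condition (3) implies that $\mathscr U$ meets at most $CLr^{-d}$ cubes of any grid with side, or diameter, $r$. The same holds for $A\mathscr U$ in $\mathbb R^q$.

The points $U_0,\dots,U_{n_1}$ with their marks are exchangeable, and a layer has at most $m$ points. Therefore, for $\sigma_N\le b\le1$ and $x>0$,
$$P(\ell_0\le x)\lesssim\frac{x}{nb^d},\qquad E\ell_0^{-1}\lesssim\frac1{1+nb^d}.\tag{A1}$$
If $V_j\ge0$ and the joint distribution of $(w_{ij})$ and $(V_j)$ is invariant under permutations of the indices, then (4) gives
$$E\sum_j|w_{0j}|V_j=\frac1{n_1+1}E\sum_{i,j}|w_{ij}|V_j\le mL\,EV_0.\tag{A2}$$
Polynomial reproduction, (4) and Taylor's theorem give
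$$\Big|\sum_jw_{0j}\mu_1(U_j)-\mu_1(U_0)\Big|\le Cb^s.\tag{A3}$$

For $u\in\mathscr U$, define
$$\Delta(u,r)=r+\sup\{|v-u|:v\in\mathscr U,\ |A(v-u)|\le r\}.$$

**Lemma A.1.** *If $0<\tau\le q-d$ and $r\ge\sigma_N$, then $E\Delta(u,r)^\tau\le CL^2r^\tau$ for every $u\in\mathscr U$.*

**Proof.** The case $r\ge1$ is trivial. For $v\ne0$, the ratio $|Av|^2/|v|^2$ has the beta distribution with parameters $q/2$ and $(p-q)/2$. Hence $P(|Av|\le x|v|)\le Cx^q$.

Let $\rho=2^jr\le2$ with $j\ge0$. By (3), the shell $\{v\in\mathscr U:\rho<|v-u|\le2\rho\}$ has a $2r$-net consisting of at most $CL(\rho/r)^d$ of its points. If some point of the shell satisfies $|A(v-u)|\le r$, then some net point satisfies $|A(v'-u)|\le3r$. This has probability at most $CL(r/\rho)^{q-d}\le CL(r/\rho)^\tau$. Multiply by $(2\rho)^\tau$ and sum over the at most $CL$ shells. ■

**Proof of Theorem 4.1.** The loss is at most $4$ and $\Psi\ge1/N$, so we may assume that $N$ is large and $\Psi\le1$. Fix grid values with $|t-\gamma|\le1/N$ and $1/s-1/N\le\nu\le1/s$. At every level, $\delta^{1/s}\le b\le2\delta^{1/s}$.

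If $\sigma>0$, taking $\delta=\sigma^s$ in the definition of $G$ shows that $\Psi\ge\sigma^{2s}$. Also $\Psi\ge N^{-2s/(2s+d)}$. Thus $b\ge\sigma_N$ whenever $\delta^2\ge\Psi$. In Steps 1–4 we prove that each such level satisfies
$$\delta^2P\{|\widehat\mu^{(\delta)}(U_0)-\mu_1(U_0)|>L^2\delta\}\lesssim\Psi.\tag{A4}$$

*Step 1: Counts.* For $S\subset\mathbb R^p$, let $N(S)$ count the kept external subjects with $U_i\in S$, and let $n(S)$ count the points $U_0,\dots,U_{n_1}$ in $S$. An external subject is kept and lies in $S$ with probability at least $e^{-2|t|}Q_0(S)\ge cQ_1(S)$.

Let $\mathcal R=\{2^j/N:j\ge0,\ 2^j/N\le4\}$. By Chernoff's inequality and a union bound, the following hold for all $r\in\mathcal R$ outside an event of probability $C/N$.

- For each ball $S=B(U_j,r)$, $0\le j\le n_1$, we have $N(S)\ge cNQ_1(S)-CL$.
- For each preimage $S$ under $A$ of a grid cube of diameter $r$, the same inequality holds, and $n(S)\le CnQ_1(S)+CL$. Consequently, $n(S)\le C(n/N)N(S)+CL$.

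In Steps 2 and 3 we work on this event.

*Step 2: Stochastic error.* Condition on $A$, all the $U_i$, the marks and the indicators of being kept. The responses are then independent. A kept response has distribution proportional to $e^{(\gamma-t)y}F(dy\mid U_i)$. Its mean is within $1/N$ of $\mu_1(U_i)$, because the derivative of a tilted mean is a variance and is at most $1$.

In the first case of (5), $\sum_jw_{0j}^2\le m\delta^2$, and the omitted term $w_{00}\mu_1(U_0)$ has absolute value at most $\delta^2$.

In the second case, write the estimator as $\sum_{i>n}v_iY_i$, so that $\sum_i|v_i|\le m$. Suppose that $\widehat h_k(X_j)$ uses radius $r$. Its ball contains the grid cube of diameter $r$ that contains $X_j$. It therefore averages at least $\max\{k,N(S)\}$ responses, where $S$ is the preimage of that cube. At most $C$ such cubes are within distance $r$ of $X_i$. Summing over these cubes and over $r$ gives
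$$|v_i|\le\frac1{\ell_0}\sum_{r\in\mathcal R}\sum_S\frac{n(S)}{\max\{k,N(S)\}}\le\frac{CL}{\ell_0}\Big(\frac nN+\frac Lk\Big).$$
Thus $\sum_iv_i^2\le CL^2\delta^2$ unless $\ell_0<n/(N\delta^2)$. By (A1), the probability of this exception, multiplied by $\delta^2$, is $\lesssim\delta^{-d/s}/N\le N^{-2s/(2s+d)}$.

Apart from this exception, Hoeffding's inequality shows in both cases that the estimator is within $CL^{3/2}\delta$ of its conditional mean with probability at least $1-2/N$.

*Step 3: Matching bias.* Define
$$W(u)=\max\{r^d/Q_1(B(u,r)):r\in\mathcal R,\ \sigma_N\le r\le1\},$$
with an empty maximum equal to zero. A partition into cubes of diameter $r$ shows that $E\{1/Q_1(B(U_0,r))\}\le CLr^{-d}$. Hence $EW(U_0)\lesssim1$. For a large constant $C_1$, put
$$I_j=1\{\ell_j\delta^2<1\},\qquad R_j=2\Big\{\frac{C_1LW(U_j)}{N\ell_j\delta^2}\Big\}^{1/d},\qquad R_j^*=\max(R_j,2\sigma_N).$$

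Suppose that $I_0=1$ and $w_{0j}\ne0$. Then $\ell_j\le\ell_0$, so $I_j=1$ and $k\le2/(\ell_j\delta^2)$. If $R_j^*\le1$, choose $r\in\mathcal R\cap[R_j^*/2,R_j^*]$. Then
$$NQ_1(B(U_j,r))\ge Nr^d/W(U_j)\ge C_1Lk/2.$$
By Step 1 this ball contains at least $k$ kept subjects, so $\widehat h_k(X_j)$ uses a radius at most $R_j^*$. Its conditional mean is therefore within $C\Delta(U_j,R_j^*)^\beta+1/N$ of $\mu_1(U_j)$. If $R_j^*>1$, this last bound is trivial.

In view of (A3) and Step 2, it remains to prove that $\delta^2P(\mathcal B)\lesssim G$, where
$$\mathcal B=\Big\{I_0=1,\ \sum_j|w_{0j}|I_j\Delta(U_j,R_j^*)^\beta>2\delta\Big\}.$$

*Step 4: Probability of harmful matches.* Let $\bar\delta=\min(\delta,\delta_n)$. By (A1),
$$P(\mathcal B)\le EI_0\lesssim\min\{1,(\delta_n/\delta)^{2+d/s}\}\le(\bar\delta/\delta)^2.\tag{A5}$$
This suffices if $q\le d$, since then $G=\delta_n^2$.

Let $q>d$, $\tau=\min(q-d,d/2)$ and $\kappa=\tau/d$. Then $\tau\ge1\ge\beta$ and $\kappa\le1/2$. Split the sum in $\mathcal B$ into $S_1+S_2$, where $S_1$ contains the terms with $R_j\ge2\sigma_N$. The weights, the $I_j$ and the $R_j$ are independent of $A$. Jensen's inequality, Lemma A.1 and (A2) give
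$$ES_1^{\tau/\beta}\lesssim E(I_0R_0^\tau),\qquad ES_2^{(q-d)/\beta}\lesssim\sigma_N^{q-d}EI_0.$$
By Hölder's inequality and (A1),
$$E(I_0R_0^\tau)\lesssim(N\delta^2)^{-\kappa}(EI_0)^{1-2\kappa}\{EW(U_0)\}^\kappa(E\ell_0^{-1})^\kappa\lesssim(\bar\delta/\delta)^{2-4\kappa}r(\delta)^\tau.$$

Put $\chi(\delta)=r(\delta)/\delta^{1/\beta}$. Since $2+d/\beta\ge4$, the function $\delta^4\chi(\delta)^d$ is nonincreasing. Hence $\chi(\delta)^\tau\le(\bar\delta/\delta)^{4\kappa}\chi(\bar\delta)^\tau$. Markov's inequality and (A5) now yield
$$\delta^2P(\mathcal B)\lesssim\bar\delta^2\min\{1,\chi(\bar\delta)\}^\tau+\bar\delta^2\min\{1,\sigma_N/\bar\delta^{1/\beta}\}^{q-d}.$$

The second term is at most $G$, because $r(\bar\delta)\ge(2N)^{-1/d}\ge1/N$. So is the first if $\tau=q-d$. If $\tau=d/2$, let $\delta_\circ$ solve $\chi(\delta_\circ)=1$. Since $\delta^2\chi(\delta)^{d/2}$ is nonincreasing, the first term is at most $\min(\bar\delta,\delta_\circ)^2\le G$. This proves (A4).

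*Step 5: Combination and selection.* Call a level $\delta$ accurate if its error at $U_0$ is at most $L^2\delta$. If the levels $2^{-1},\dots,2^{-j}$ are accurate, induction shows that the sequential rule reaches each of their values. The later steps have total length at most $3L^22^{-j}$, so the final error is at most $4L^22^{-j}$. This bound also holds for $j=0$. Considering the first inaccurate level, we see that the squared error is at most
$$64L^4\Big[\Psi+\sum_{\delta:\,\delta^2\ge\Psi}\delta^2\,1\{\delta\text{ is not accurate}\}\Big].$$
By (A4), the risk for our fixed $(t,\nu)$ is $\lesssim\Psi$.

Finally, suppose that responses and $M$ candidate functions are bounded by $1$. Least-squares selection on $n'$ independent observations then has risk at most twice that of the best candidate plus $C(1+\log M)/n'$ (Györfi et al., 2002, Theorem 7.1). Apply this conditionally on the candidates, with $M\le CN^4$ and $n'\ge n/2$. ■

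**Proof of Theorem 4.2.** We use responses $Y=\pm1$ with means in $[-1/2,1/2]$. Consider two conditional distributions of the data that agree except that $H$ independent responses change their means by at most $2\eta$. Their Kullback–Leibler divergence is at most $6H\eta^2$. We have $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Tsybakov, 2009, Lemma 2.6). Hence, if the target values differ by $x$, the two mean squared errors of any estimator sum to at least
$$\tfrac14x^2\exp(-6H\eta^2).\tag{A6}$$
If $H$ is random with $EH\le C\eta^{-2}$, Jensen's inequality gives $E\exp(-6H\eta^2)\ge c$.

For $0<\delta\le1$, put $b=c_1\delta^{1/s}$ and $\eta=c_2b^s$, where $c_1,c_2$ are small and depend only on $(p,s)$. Let $z_1,\dots,z_J$ be the points of $20b\mathbb Z^d\times\{0\}^{p-d}$ with norm at most $1/4$, so that $J\asymp b^{-d}$. Fix a smooth function $\psi$ equal to $1$ on $[-4,4]^p$ and to $0$ outside $[-5,5]^p$. Let $\psi_j(u)=\psi\{(u-z_j)/b\}$, and call its support block $j$. The blocks are disjoint and lie in $B(0,1/2)$. All regression functions below satisfy (C1) when $c_2$ is small.

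*Step 1: The first two terms of (6).* Let $U\equiv0$, $\gamma=\pm1/(2\sqrt n)$ and $\mu_1=-\tanh\gamma$. The external response has mean zero for both signs, so (A6) gives the bound $c/n$.

From now on, $\gamma=0$. Take $\delta=N^{-s/(2s+d)}$, let $Q_0=Q_1$ be uniform on the $z_j$, and let $\mu_1=\eta\sum_j\theta_j\psi_j$ with independent random signs $\theta_j$. Reversing the sign in the block containing $U_0$ changes on average $N/J\le C\eta^{-2}$ means. This gives the bound $cN^{-2s/(2s+d)}$.

*Step 2: The bound $c\delta_n^2$ when $q\le d$ or $\sigma=b_n$.* Take $\delta=\delta_n$. In both populations let $U=z_j+bV$, where $j$ is uniform and $V$ is uniform on the unit sphere of $\mathbb R^{q+1}\times\{0\}$. Condition (3) holds at scales $r\ge b$, because the support is within $b$ of a $d$-plane. Smaller scales are required only when $q\le d$, and (3) then holds because the spheres have dimension $q$ and are separated by at least $b$.

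Let the $\theta_j$ be independent copies of $V$, and put
$$\mu_1(u)=\eta\sum_j\psi_j(u)\,\theta_j^\top(u-z_j)/b.$$
Given $A$, choose a unit vector $v\in\mathbb R^{q+1}\times\{0\}$ with $Av=0$. Reflecting both $V$ and $\theta_j$ along $v$ preserves $AV$ and $\theta_j^\top V$. Hence reflecting $\theta_j$ preserves both the prior and the distribution of the external data.

If $U_0=z_j+bV_0$, this reflection changes the target by $2\eta|v^\top\theta_j||v^\top V_0|$, whose mean square is $4\eta^2/(q+1)^2$. The number $H$ of internal subjects in block $j$ is independent of this change, and $EH=n/J\le C\eta^{-2}$. Now (A6) gives the bound $c\delta_n^2$. For $q\le d$, the proof is complete.

*Step 3: A prior for $q>d$.* Fix $0<\delta\le\delta_n$. We build each block from two clouds of atoms with opposite regression values, only one of which contains internal subjects. Put
$$\lambda=b^{\max(s,1)},\qquad h=\min[\lambda,\max\{\sigma,r(\delta)\}],\qquad M=\left\lceil\Big(\frac b{\min\{\lambda,r(\delta)\}}\Big)^d\right\rceil,$$
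and
$$T=[-b,b]^d\times[-h,h]^{q-d}\times\{0\}^{p-q}.$$
Then $h\le\lambda\le\min(b,\delta^{1/\beta})$. Let $e_1,\dots,e_p$ be the coordinate vectors.

Independently for each block, draw a random sign $\theta_j$, a vector $\xi_j$ uniform on $T$, and a vector $\xi_j'$ uniform on $2T$. Then generate $M$ atoms independently. For each, draw $\zeta$ uniformly from $2T$ and toss a fair coin to place the atom at
$$z_j+\xi_j+\zeta\quad\text{(a main atom)}\qquad\text{or}\qquad z_j+\xi_j'+\zeta-\theta_j\lambda e_p\quad\text{(a decoy)}.$$

Let $g(x)=2\eta\sin\{\pi x/(2b)\}$ if $s\le1$, and $g(x)=2c_2x$ if $s>1$. In both cases $g(0)=0$ and $g(\pm\lambda)=\pm2\eta$. Define
$$\mu_1(u)=g(e_p^\top u)+\eta\sum_j\theta_j\psi_j(u).$$
It equals $\theta_j\eta$ at the main atoms of block $j$, $-\theta_j\eta$ at its decoys, and $0$ at $e_1$.

To sample from $Q_0$, return $e_1$ with probability $1/2$, and otherwise pick one of the $JM$ atoms uniformly. To sample from $Q_1$, pick an atom uniformly. Return it if it is a main atom lying in $z_j+T$, and return $e_1$ otherwise. Then $Q_1\le2Q_0$.

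Condition (3) holds for $r\ge h$, because the support is within $Ch$ of three parallel $d$-planes. Scales $r<h$ are required only if $h=\min\{\lambda,r(\delta)\}$, and then $M\le2(b/h)^d$. In that case, count the atoms whose first $d$ coordinates lie in a given grid cube of side $h$. Given the signs and offsets, this count is a sum of independent indicators with mean at most $1$.

For any fixed $c_3>0$, Chernoff's inequality and a union bound show that all these counts are at most $C\log(e/h)$ with probability at least $1-c_3h^p$. For $r<h$, a ball of radius $\rho\ge r$ then contains at most
$$C\log(e/h)\max(1,\rho/h)^d\le C\log(e/r)(\rho/r)^d$$
atoms. Thus, for $K$ large enough, (C1)–(C3) hold with prior probability at least $1-c_3h^p$.

*Step 4: Orientations that superimpose the clouds.* Let $\mathcal G$ be the event that $Av=\lambda Ae_p$ for some $v\in T$. The kernel of $A$ meets the span of $e_1,\dots,e_q,e_p$ in a uniformly distributed line. Hence the solution $v\in\mathbb R^q\times\{0\}$ is $\lambda$ times a standard multivariate Cauchy vector. The density of that vector is bounded below on $[-1,1]^q$, so
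$$P(\mathcal G)\ge c(h/\lambda)^{q-d}.\tag{A7}$$

*Step 5: A symmetry of the prior.* Condition on $A\in\mathcal G$ and on all sampling choices, that is, on which atom index, if any, is picked for each of $U_0,\dots,U_N$. These choices are independent of the prior. Let $j$ be the block picked for $U_0$, and condition also on the other blocks.

Put $\widetilde\xi=\xi_j'-\theta_jv$. Since $T+\theta_jv\subset2T$, the event $\widetilde\xi\in T$ has probability $2^{-q}$ for either sign. Condition on this event. Then $\theta_j$, $\xi_j$ and $\widetilde\xi$ are independent and uniform.

Relabel the offsets as $\xi^{\theta_j}=\xi_j$ and $\xi^{-\theta_j}=\widetilde\xi$. For atom $k$ of block $j$, let $\varepsilon_k$ be the sign of its regression value, and put $y_k=\xi^{\varepsilon_k}+\zeta_k$. Because $Av=\lambda Ae_p$, the projection of the atom is $A(z_j+y_k)$, whichever type it has.

The variables $\theta_j$, $\xi^\pm$ and $(\varepsilon_k,y_k)_{k\le M}$ determine the block. Their joint density is proportional to
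$$1\{\xi^+,\xi^-\in T\}\prod_{k=1}^M1\{y_k\in\xi^{\varepsilon_k}+2T\}.\tag{A8}$$
Let $\mathcal K$ be the set of indices $k$ with $y_k\in T$ that were picked for at least one of $U_0,\dots,U_n$. Consider the involution that reverses $\theta_j$ and every $\varepsilon_k$ with $k\in\mathcal K$, and fixes the other variables. It has the following properties.

- It preserves (A8), because $T\subset\xi^\pm+2T$.
- It preserves every external $X_i$, because it fixes the $y_k$.
- It preserves $U_0,\dots,U_n$. Indeed, an internal pick $k$ returns $z_j+y_k$ exactly when $y_k\in T$ and $\varepsilon_k=\theta_j$, and this condition is unchanged.
- It changes the mean of a response only if the subject picked an atom in $\mathcal K$.

The event $U_0\ne e_1$ is invariant and has conditional probability $2^{-q-1}$. On it, the involution changes $\mu_1(U_0)$ by $2\eta$.

Let $H$ count the subjects $1,\dots,N$ who picked an atom of block $j$ that was picked for at least one of $U_0,\dots,U_n$. It bounds the number of changed means and depends only on the sampling choices. Since $JM\ge c\,r(\delta)^{-d}$ and $\delta\le\delta_n$,
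$$EH\le\frac nJ+\Big(1+\frac nJ\Big)\frac N{JM}\le Cn\delta^{d/s}+C(1+n\delta^{d/s})Nr(\delta)^d\le C\delta^{-2}.$$
Pair each configuration with its image, and apply (A6) and (A7). The Bayes risk is at least $c\eta^2(h/\lambda)^{q-d}$.

We may truncate any estimator to $[-\eta,\eta]$, after which its loss is at most $4\eta^2$. Populations violating (C3) then contribute at most $4c_3\eta^2h^p$ to the Bayes risk. Since $h^p\le(h/\lambda)^{q-d}$, a small $c_3$ makes this at most half of the lower bound. Finally,
$$\frac h\lambda\ge\frac12\min\Big\{1,\frac{\sigma+r(\delta)}{\delta^{1/\beta}}\Big\}.$$
Taking the supremum over $\delta$ gives the bound $cG$. ■

**Proof of Corollary 4.1.** We have $r(\delta_n)\asymp N^{-1/d}$ and $\delta_n^{1/\beta}=b_n^{\max(s,1)}$. If (7) fails, either the second term of (6) or the choice $\delta=\delta_n$ in $G$ gives $\Psi\ge c\delta_n^2$.

Suppose that (7) holds. For small $\epsilon>0$, the decreasing function $\{\sigma+r(\delta)\}/\delta^{1/\beta}$ is $O(n^{-\epsilon})$ at $\delta=\delta_nn^{-\epsilon}$. Splitting the supremum at this point gives $G=O(\delta_n^2n^{-\epsilon})$. The other terms of (6) are also polynomially smaller than $\delta_n^2$. Apply Theorems 4.1 and 4.2. ■

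**Proof of Theorem 4.3.** The second construction in Step 1 and the construction in Step 2 of the proof of Theorem 4.2 use identical populations. They prove that (8) is necessary. For $s\le1$, sufficiency follows from Corollary 4.1.

Let $s>1$ and assume (8). We use bias-corrected matching (Abadie & Imbens, 2011), with the correction estimated by differencing (Yatchew, 1997). Choose $r=n^{-\omega'}$ with $1/(2s+d)<\omega'<\min(\omega,1/d)$. For a small $\epsilon>0$, put
$$b=b_nn^{-\epsilon},\qquad\bar b=b_nn^\epsilon,\qquad\ell_*=nb^dn^{-(2s+1)\epsilon},\qquad k=\lfloor(N-n)/n\rfloor.$$
Then $r,b,\bar b\in[\sigma_N,1]$ and $\ell_*\ge1$. Until Step 4, pretend that the response $Y_0$ at $U_0$ is observed.

*Step 1: Matching.* Partition $\mathbb R^q$ into cubes of diameter $r$, called cells. In each cell, take the subjects $j\in\{0,\dots,n_1\}$ in the order of their marks. While supplies last, assign to each an unused partner $(Y_j',U_j')$ from subjects $n_1+1,\dots,n$ and $k$ unused external subjects, all from that cell and in order of their indices. Let $\bar Y_j$ be the average of the $k$ external responses.

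In a cell of probability $\pi$, let $M_1,M_2,M_3$ be the counts from the three groups. The number of unmatched subjects is at most
$$(M_1-M_2)_++(M_1-M_3/k)_++1.$$
Both differences have mean at most $1$ and variance at most $Cn\pi$. The expected number is therefore at most $C(1+\sqrt{n\pi})$. There are $\lesssim r^{-d}$ cells of positive probability, so the Cauchy–Schwarz inequality and exchangeability give
$$P(0\text{ is unmatched})\lesssim(nr^d)^{-1/2}.$$

*Step 2: Estimating differences.* Let $\mathcal F$ consist of the functions that are polynomials of degree less than $s$ on each cube of an independent, uniformly shifted grid of side $\bar b$ in $\mathbb R^p$. In the following vectors, entries for unmatched $j$ are zero. Let $\Pi$ be the orthogonal projection onto
$$\{(f(U_j)-f(U_j'))_{j=0}^{n_1}:f\in\mathcal F\}.$$
Its rank is $\lesssim\bar b^{-d}$. Put $g_j=\mu_1(U_j)-\mu_1(U_j')$ and $\widehat g=\Pi(Y_j-Y_j')_j$.

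Take $f\in\mathcal F$ to be a Taylor approximation of $\mu_1$ on each cube. For a pair in the same cube, the error in approximating $g_j$ is at most $C\bar b^{s-1}|U_j-U_j'|$. For any pair it is at most $C\bar b^s$, and the grid separates the pair with probability at most $C|U_j-U_j'|/\bar b$. Also $|U_j-U_j'|\le\Delta(U_j,r)$. The bias–variance decomposition of least squares and Lemma A.1 with $\tau=1$ give
$$E(\widehat g_0-g_0)^2=\frac{E|\widehat g-g|^2}{n_1+1}\lesssim\bar b^{2s-1}r+\frac1{n\bar b^d}.\tag{A9}$$

*Step 3: Constructed responses.* Put $\widetilde Y_j=\bar Y_j+\widehat g_j$ for matched $j$, and $\widetilde Y_j=Y_j$ otherwise. Then
$$\widetilde Y_j-\mu_1(U_j)=\varepsilon_j+\widehat g_j-g_j,$$
where $\varepsilon_j=\bar Y_j-\mu_1(U_j')$ for matched $j$, and $\varepsilon_j=Y_j-\mu_1(U_j)$ otherwise.

Condition on $A$, $U_0,\dots,U_{n_1}$, the marks and all cell memberships. The $\varepsilon_j$ are then independent, and they have mean zero because $\mathcal P_0=\mathcal P_1$. Their variances are at most
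$$V_j=k^{-1}+C\Delta(U_j,r)+1\{j\text{ is unmatched}\}.$$
By Step 1 and Lemma A.1, $EV_0\lesssim v_n$, where $v_n=n/N+r+(nr^d)^{-1/2}$.

*Step 4: The estimator.* Compute the weights of Section 3.2 with bandwidth $b$. If $\ell_0\ge\ell_*$, use $\sum_jw_{0j}\widetilde Y_j$, with the unavailable $Y_0$ replaced by zero.

The conditional variance of $\sum_jw_{0j}\varepsilon_j$ is at most $\ell_*^{-1}\sum_j|w_{0j}|V_j$. Also,
$$\Big\{\sum_jw_{0j}(\widehat g_j-g_j)\Big\}^2\le m\sum_j|w_{0j}|(\widehat g_j-g_j)^2.$$
The expectations of both bounds are controlled by (A2). Replacing $Y_0$ by zero changes the estimate by at most $|w_{00}|+|\sum_jw_{0j}\Pi_{j0}|$. The square of this quantity is at most $2\ell_*^{-2}+2m\Pi_{00}$, and $E\Pi_{00}\lesssim1/(n\bar b^d)$.

If $\ell_0<\ell_*$, use $\sum_{j\ge1}w_{0j}Y_j$ with the weights recomputed at bandwidth $\bar b$. By (4), (A1) and (A3), this case contributes $\lesssim\bar b^{2s}\ell_*/(nb^d)+1/(n\bar b^d)$ to the risk.

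Together with (A3) and (A9), these bounds show that the risk is
$$\lesssim b^{2s}+\frac{v_n}{\ell_*}+\frac1{\ell_*^2}+\frac1{n\bar b^d}+\bar b^{2s-1}r+\frac{\bar b^{2s}\ell_*}{nb^d}.$$
After division by $\delta_n^2$, the six terms are
$$n^{-2s\epsilon},\quad v_nn^{(2s+d+1)\epsilon},\quad\delta_n^2n^{2(2s+d+1)\epsilon},\quad n^{-d\epsilon},\quad\frac r{b_n}n^{(2s-1)\epsilon},\quad n^{-\epsilon}.$$
The quantities $v_n$, $\delta_n^2$ and $r/b_n$ decrease polynomially at rates that do not depend on $\epsilon$. For sufficiently small $\epsilon$, all six terms therefore decrease polynomially. ■
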